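# A One-Recursion Convergence Proof for Stochastic Frank Wolfe with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence bounds in *Stochastic Frank Wolfe for Constrained Nonconvex Optimization*, in corrected form. The theorems cannot be proved as stated: they fail for every momentum factor $\beta\in(0,1)$, and their $\mathcal O(1/T)$ rate fails even without momentum. We prove the explicit inequalities with the smoothness constant $L$ replaced by $\frac{1+\beta}{1-\beta}L$, which changes nothing when $\beta=0$. The proof rests on one scalar recursion and never estimates the distance between the momentum and the gradient. We also show that a correction of order $1/(1-\beta)$ is necessary.

## 1 Introduction

### 1.1 Background

The Frank Wolfe method (Frank & Wolfe, 1956) handles a convex constraint by minimizing one linear function over it at each step. For nonconvex objectives, progress is measured by the Frank Wolfe gap. Lacoste-Julien (2016) bounded this gap for exact gradients, and Reddi et al. (2016) did so for stochastic Frank Wolfe (SFW). SFW with momentum (SFWM) uses an exponential average of the stochastic gradients (Mokhtari et al., 2020; Chen et al., 2020; Pethick et al., 2025).

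Our subject is the main result of Anonymous, which we call the *source paper*. Its Theorems 3.1–3.4 bound the average gap of SFW and SFWM under constant or decaying learning rates and constant or increasing batch sizes. The bounds do not involve $\beta$.

### 1.2 Motivation

**1. The original proof is invalid.** Lemma A.3 of the source paper asserts that the momentum satisfies $\mathbb E\|m_t-\nabla f(\theta_t)\|\le\sigma/\sqrt{b_t}$. With exact gradients the right side is zero, while the left side at $t=0$ is $\beta\|\nabla f(\theta_0)\|$. The error is one of sign: the upper bound (12) of that paper is substituted into a term of its inequality (10) that has a negative coefficient.

**2. Must the momentum error be estimated?** The valid proofs of such gap bounds that we know have two stages (Table 1). They first bound $\|m_t-\nabla f(\theta_t)\|$ and then insert the result into a descent inequality for an inexact gradient. The shortest we know is that of Chen et al. (2020), for exact gradients and the initialization $m_{-1}=\nabla f(\theta_0)$.

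The source paper uses $m_{-1}=0$. The two-stage route then leaves a term in $\|\nabla f(\theta_0)\|$, which the desired bounds do not contain. We therefore look for a direct argument.

**Table 1:** Treatment of momentum in analyses of Frank Wolfe methods.

| Analysis | Gradients | Treatment of momentum |
|---|---|---|
| Reddi et al. (2016) | Stochastic | No momentum |
| Chen et al. (2020), white-box case | Exact | Error bound, then inexact descent |
| Mokhtari et al. (2020); Nandhan et al. (2026, Lemma C.8) | Stochastic | Mean-square error recursion, then inexact descent |
| Hübler et al. (2026, Lemma D.2) | Stochastic | Unrolled error, then inexact descent |
| This paper | Stochastic | One scalar recursion on each sample path |

### 1.3 Contribution

**1. A short proof of the corrected theorems (Sections 3.1 and 3.2).** We prove the four theorems with
$$L_\beta:=\frac{1+\beta}{1-\beta}L$$
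in place of $L$. All the algorithmic work is in Lemma A.1, where one recursion replaces both stages above. There is no unrolling, no mean-square recursion, no cancellation of noise across iterations, and no initialization term. Table 2 lists the resulting rates. They are those of the source paper, except for the necessary term $\underline\gamma$ in the last row.

**Table 2:** Rates for fixed $\beta\in[0,1)$. The schedules and the constant $C$ are defined in Section 2.

| Learning rate | Constant batch size | Increasing batch size |
|---|---|---|
| Constant | $\mathcal O(1/T+1/\sqrt b+\gamma)$ | $\mathcal O(1/T+\gamma)$ |
| Decaying (I) | $\mathcal O(\log T/T+1/\sqrt b+C)$ | $\mathcal O(\log T/T+C)$ |
| Decaying (II) | $\mathcal O(T^{-\min\{a,1-a\}}+1/\sqrt b)$ | $\mathcal O(T^{-\min\{a,1-a\}})$ |
| Decaying (III) | $\mathcal O(1/T+1/\sqrt b+\underline\gamma)$ | $\mathcal O(1/T+\underline\gamma)$ |

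The recursion is for $h(m_t)+h(\nabla f(\theta_t)-m_t)$, where $h(x)=\max_{v\in\Omega}\langle x,p-v\rangle$ and $p$ is a suitable feasible point. Its ingredients have precedents:

- Terms like $h(m_t)$ occur in the energies of O'Donoghue & Maddison (2019) and Chen et al. (2024), and in the generalized gap of Li et al. (2021).
- Testing the previous optimum at the new minimizer is the "be the leader" step of Kalai & Vempala (2005). Ahn et al. (2024) interpret momentum through discounted online learning.
- The second summand is a one-sided version of the usual error norm.

What we have not seen before is the sum of the two terms, with $p$ chosen so that it starts at zero.

The simplification concerns momentum. For $\beta=0$ our argument reduces to that of Reddi et al. (2016). The longer stochastic analyses in Table 1 also show that momentum reduces variance, which neither the source theorems nor ours assert.

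**2. The corrections are necessary (Section 3.3).** We refute the original theorems for every $\beta\in(0,1)$, show that $L_\beta$ has the right order as $\beta\to1$, and refute the $\mathcal O(1/T)$ rate. Cycles are a known source of counterexamples for momentum methods (Lessard et al., 2016; Goujaud et al., 2025), including composite Frank Wolfe (O'Donoghue, 2026). Proposition 3.3(i) adapts the familiar obstruction caused by nonvanishing normalized steps; see, e.g., Gonon et al. (2026).

## 2 Preliminaries

We use the Euclidean inner product and norm on $\mathbb R^d$. The objective is $f=\frac1n\sum_{i=1}^nf_i$. Sums written $\sum_t$ run over $t=0,\dots,T-1$, where $T\ge1$. The assumptions are those of the source paper.

**Assumption 2.1.**

(A1) $\Omega\subset\mathbb R^d$ is compact and convex, with diameter at most $D$.

(A2) Each $f_i$ is continuously differentiable, and $\nabla f_i$ is $L$-Lipschitz on $\Omega$.

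(A3) Given the past, a stochastic gradient at $\theta_t$ has mean $\nabla f(\theta_t)$ and mean squared error at most $\sigma^2$.

(A4) The mini-batch gradient $g_t$ is the average of $b_t$ conditionally independent stochastic gradients at $\theta_t$.

**Problem 2.1.** Find an approximately stationary point of $f$ on $\Omega$, as measured by the Frank Wolfe gap
$$\mathcal G(\theta):=\max_{w\in\Omega}\langle\nabla f(\theta),\theta-w\rangle .$$

Let $f^\star:=\min_\Omega f$, let $\bar f$ be an upper bound for $f$ on $\Omega$, and put
$$C:=2\max\{\bar f,|f^\star|\},\qquad \overline{\mathcal G}_T:=\frac1T\sum_t\mathbb E[\mathcal G(\theta_t)].$$

### 2.1 Stochastic Frank Wolfe algorithm

**Algorithm 1 (SFWM; SFW when $\beta=0$).** Fix $\beta\in[0,1)$, $\theta_0\in\Omega$ and $m_{-1}=0$. For $t\ge0$, set
$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad v_t\in\operatorname*{argmin}_{v\in\Omega}\langle m_t,v\rangle,\qquad \theta_{t+1}=\theta_t+\gamma_t(v_t-\theta_t).$$

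We take $\gamma_t\in(0,1]$, as the source paper does implicitly, so that $\theta_t\in\Omega$. The decaying learning rates are
$$\text{(I) }\gamma_t=\frac1{t+1},\qquad \text{(II) }\gamma_t=\frac1{(t+1)^a},\qquad \text{(III) }\gamma_t=\max\{\gamma\eta^{\lfloor t/K\rfloor},\underline\gamma\},$$
where $a\in[\frac12,1)$, $\eta\in(0,1)$, $0<\underline\gamma\le\gamma$, and $K$ is a positive integer. Let $N_T$ count the steps $t<T$ with $\gamma\eta^{\lfloor t/K\rfloor}<\underline\gamma$. The source paper's proof for (III) assumes $N_T=0$.

The increasing batch size is $b_t=b\lambda^{\lfloor t/E\rfloor}$, where $\lambda>1$ and $E$ is a positive integer. We write
$$B:=\frac{E\sqrt\lambda}{\sqrt b(\sqrt\lambda-1)} .$$
The source paper caps $b_t$ at $n$. If a capped batch is the whole data set, its error is zero and our bounds hold unchanged. If it consists of $n$ draws with replacement, add $D\sigma/\sqrt n$ to the bounds of Theorems 3.2 and 3.4.

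## 3 Theoretical Main Results

Theorems 3.1–3.4 concern Algorithm 1 under Assumption 2.1. They are numbered as in the source paper.

### 3.1 Convergence with a constant learning rate

The next two theorems are proved in Appendix B.

**Theorem 3.1 (Constant learning rate, constant batch size).** *If $\gamma_t=\gamma$ and $b_t=b$, then*
$$\overline{\mathcal G}_T\le\frac{f(\theta_0)-f^\star}{\gamma T}+\frac{D\sigma}{\sqrt b}+\frac{L_\beta D^2\gamma}{2}.$$

**Theorem 3.2 (Constant learning rate, increasing batch size).** *If $\gamma_t=\gamma$ and $b_t=b\lambda^{\lfloor t/E\rfloor}$, then*
$$\overline{\mathcal G}_T\le\frac{f(\theta_0)-f^\star}{\gamma T}+\frac{D\sigma B}{T}+\frac{L_\beta D^2\gamma}{2}.$$

### 3.2 Convergence with a decaying learning rate

The next two theorems are proved in Appendix C.

**Theorem 3.3 (Decaying learning rate, constant batch size).** *If $(\gamma_t)$ is nonincreasing and $b_t=b$, then*
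$$\overline{\mathcal G}_T\le\frac{C}{T\gamma_{T-1}}+\frac{D\sigma}{\sqrt b}+\frac{L_\beta D^2}{2T}\sum_t\gamma_t .$$
*In particular, schedules (I), (II) and (III) give, respectively,*
$$\begin{aligned}
\text{(i)}\quad&\overline{\mathcal G}_T\le C+\frac{D\sigma}{\sqrt b}+\frac{L_\beta D^2(1+\log T)}{2T},\\
\text{(ii)}\quad&\overline{\mathcal G}_T\le \frac{C}{T^{1-a}}+\frac{D\sigma}{\sqrt b}+\frac{L_\beta D^2}{2(1-a)T^a},\\
\text{(iii)}\quad&\overline{\mathcal G}_T\le \frac{C}{T\underline\gamma}+\frac{D\sigma}{\sqrt b}+\frac{L_\beta D^2}{2T}\Big(\frac{K\gamma}{1-\eta}+\underline\gamma N_T\Big).
\end{aligned}$$

**Theorem 3.4 (Decaying learning rate, increasing batch size).** *If $(\gamma_t)$ is nonincreasing and $b_t=b\lambda^{\lfloor t/E\rfloor}$, then*
$$\overline{\mathcal G}_T\le\frac{C}{T\gamma_{T-1}}+\frac{D\sigma B}{T}+\frac{L_\beta D^2}{2T}\sum_t\gamma_t .$$
*Moreover, (i)–(iii) above hold with $D\sigma B/T$ in place of $D\sigma/\sqrt b$. In particular, $\overline{\mathcal G}_T\to0$ under schedule (II), for every $\beta\in[0,1)$.*

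### 3.3 Necessity of the corrections

In the following examples all $f_i$ equal $f$, so $\sigma=0$ and the batch size plays no role. They are proved in Appendix D and are not used in the proofs of the theorems.

**Proposition 3.1 (The original bounds fail).** *For every $\beta\in(0,1)$, there is an instance with $L=1$, $D^2=2$ and $\gamma_t=1$ such that $\lim_T\overline{\mathcal G}_T>1$.*

With $L$ in place of $L_\beta$, the main bound in each of the four theorems tends to $1$ on this instance. Hence all four original theorems are false. The proof also gives violations with strictly decreasing rates in $(0,1)$. We do not decide whether the special inequalities (i) and (ii) hold with the uncorrected constant when $\beta>0$.

**Proposition 3.2 (The order of $L_\beta$ is optimal).** *For every $\beta\in[\frac78,1)$ and every sufficiently small constant rate $\gamma$, there is an instance with $L=2$ and $D^2=5$ such that*
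$$\liminf_T\overline{\mathcal G}_T\ge\frac{\gamma}{200(1-\beta)}.$$

**Proposition 3.3 (Schedule (III) need not converge).** *Let $\beta\in[0,1)$ and $\gamma<1$.*

(i) *Under schedule (III), there is an instance with $\liminf_T\overline{\mathcal G}_T\ge\underline\gamma/2$.*

(ii) *If the floor $\underline\gamma$ is removed, there is an instance with $\inf_t\mathcal G(\theta_t)>0$.*

## 4 Conclusions

One scalar recursion gives all four convergence theorems. Without momentum it recovers the source paper's explicit inequalities, with (iii) in the range $N_T=0$ assumed in their proof. With momentum it multiplies $L$ by $(1+\beta)/(1-\beta)$, a factor of optimal order. The source paper's claims of independence from $\beta$ and of an $\mathcal O(1/T)$ rate are false.

## References

K. Ahn, Z. Zhang, Y. Kook, and Y. Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. *ICML*, 2024.

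Anonymous. Stochastic Frank Wolfe for constrained nonconvex optimization. Manuscript under double-blind review.

J. Chen, D. Zhou, J. Yi, and Q. Gu. A Frank-Wolfe framework for efficient and effective adversarial attacks. *AAAI*, 2020.

L. Chen, B. Liu, K. Liang, and Q. Liu. Lion secretly solves constrained optimization, as Lyapunov predicts. *ICLR*, 2024.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.

A. Gonon, A.-A. Muşat, and N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.

B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Mathematical Programming*, 2025.

F. Hübler, T. Pethick, and S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

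S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 2016.

B. Li, A. Sadeghi, and G. B. Giannakis. Heavy ball momentum for conditional gradient. *NeurIPS*, 2021.

A. Mokhtari, H. Hassani, and A. Karbasi. Stochastic conditional gradient methods: From convex minimization to submodular maximization. *JMLR*, 2020.

N. Nandhan, A. Khademi, and A. Silveti-Falls. Boosted stochastic Frank-Wolfe for constrained nonconvex optimization. arXiv:2605.25255, 2026.

B. O'Donoghue. Heavy-ball Frank-Wolfe can converge or cycle on the same problem depending on the split. arXiv:2612.18620, 2026.

B. O'Donoghue and C. J. Maddison. Hamiltonian descent for composite objectives. *NeurIPS*, 2019.

T. Pethick, W. Xie, K. Antonakopoulos, Z. Zhu, A. Silveti-Falls, and V. Cevher. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.

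S. J. Reddi, S. Sra, B. Póczos, and A. Smola. Stochastic Frank-Wolfe methods for nonconvex optimization. *Allerton*, 2016.

## A Lemmas

Lemma A.1 is the main argument. Lemma A.2 is standard.

**Lemma A.1.** *Under (A1) and (A2), Algorithm 1 run with arbitrary vectors $g_t$ satisfies*
$$\sum_t\mathcal G(\theta_t)\le\sum_t\frac{f(\theta_t)-f(\theta_{t+1})}{\gamma_t}+D\sum_t\|g_t-\nabla f(\theta_t)\|+\frac{L_\beta D^2}{2}\sum_t\gamma_t .$$

*Proof.* Write $a_t=\nabla f(\theta_t)$, and set $a_{-1}=a_0$ and $\gamma_{-1}=0$, so that $\|a_t-a_{t-1}\|\le LD\gamma_{t-1}$. Let $p$ minimize $\langle a_0,\cdot\rangle$ on $\Omega$, and define
$$\Phi_t:=\max_{v,w\in\Omega}\big\{\langle a_t,p-w\rangle+\langle m_t,w-v\rangle\big\}.$$
Then $\Phi_{-1}=0$. For $t\ge0$, restricting to $v=w$ gives
$$\Phi_t\ge\max_{w\in\Omega}\langle a_t,p-w\rangle=\mathcal G(\theta_t)+\langle a_t,p-\theta_t\rangle,\tag{1}$$
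and taking $w=p$ shows that $\Phi_t\ge0$.

The maximum defining $\Phi_t$ is attained at $v=v_t$ and some $w\in\Omega$. Expanding $m_t$ gives
$$\begin{aligned}
\Phi_t&=\beta\big\{\langle a_t,p-w\rangle+\langle m_{t-1},w-v_t\rangle\big\}+(1-\beta)\big\{\langle a_t,p-v_t\rangle+\langle g_t-a_t,w-v_t\rangle\big\}\\
&\le\beta\big\{\Phi_{t-1}+LD^2\gamma_{t-1}\big\}+(1-\beta)\big\{\langle a_t,p-v_t\rangle+D\|g_t-a_t\|\big\},
\end{aligned}$$
since replacing $a_t$ by $a_{t-1}$ in the first brace costs at most $LD^2\gamma_{t-1}$. Subtract $\beta\Phi_t$, divide by $1-\beta$, and use (1):
$$\mathcal G(\theta_t)\le\langle a_t,\theta_t-v_t\rangle+D\|g_t-a_t\|+\frac{\beta}{1-\beta}\big(\Phi_{t-1}-\Phi_t+LD^2\gamma_{t-1}\big).$$
By $L$-smoothness on the segment from $\theta_t$ to $\theta_{t+1}$,
$$\langle a_t,\theta_t-v_t\rangle\le\frac{f(\theta_t)-f(\theta_{t+1})}{\gamma_t}+\frac{LD^2\gamma_t}{2}.$$
Sum over $t$. The differences of $\Phi$ add up to $-\Phi_{T-1}\le0$, and $\frac L2+\frac{\beta L}{1-\beta}=\frac{L_\beta}2$. ∎

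**Lemma A.2.** *Under (A3) and (A4), $\mathbb E\|g_t-\nabla f(\theta_t)\|\le\sigma/\sqrt{b_t}$.*

*Proof.* Given the past, the error is an average of $b_t$ independent centered vectors, each with second moment at most $\sigma^2$. Its second moment is thus at most $\sigma^2/b_t$. Apply Jensen's inequality. ∎

## B Proofs of Theorems 3.1 and 3.2

For $\gamma_t=\gamma$, the first sum on the right in Lemma A.1 telescopes and is at most $(f(\theta_0)-f^\star)/\gamma$. Take expectations, apply Lemma A.2, and divide by $T$. It remains to note that
$$\sum_t\frac1{\sqrt{b_t}}=\frac T{\sqrt b}\qquad\text{or}\qquad\sum_t\frac1{\sqrt{b_t}}\le\frac E{\sqrt b}\sum_{j\ge0}\lambda^{-j/2}=B,\tag{2}$$
for the constant and increasing batch sizes, respectively. ∎

## C Proofs of Theorems 3.3 and 3.4

Put $\delta_t=f(\theta_t)-f^\star\in[0,C]$. Since $1/\gamma_t$ is nondecreasing,
$$\sum_t\frac{\delta_t-\delta_{t+1}}{\gamma_t}\le\frac{\delta_0}{\gamma_0}+\sum_{t=1}^{T-1}\delta_t\Big(\frac1{\gamma_t}-\frac1{\gamma_{t-1}}\Big)\le\frac C{\gamma_{T-1}}.$$
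Lemmas A.1 and A.2, together with (2), now give both main bounds. For schedules (I), (II) and (III), the quantity $1/\gamma_{T-1}$ is at most $T$, $T^a$ and $1/\underline\gamma$, respectively. The corresponding sums $\sum_t\gamma_t$ are at most
$$1+\log T,\qquad\frac{T^{1-a}}{1-a},\qquad\frac{K\gamma}{1-\eta}+\underline\gamma N_T,$$
by comparison with an integral or a geometric series. This gives (i)–(iii). ∎

## D Proofs of Propositions 3.1–3.3

### D.1 Proof of Proposition 3.1

Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and set
$$\varepsilon=\frac{\beta(1-\beta)^2}{12},\qquad z=\big(-\varepsilon,\tfrac12,\tfrac12\big),\qquad\Omega=\operatorname{conv}\{e_1,e_2,e_3,z\}.$$
Take $f(\theta)=\frac12\|\theta\|^2$, $\theta_0=(0,\frac13,\frac23)$ and $\gamma_t=1$. Then $L=1$. Also $D^2=2$, because $\|z-e_i\|^2\le(1+\varepsilon)^2+\frac12<2$.

Let $s_t=m_t/(1-\beta)$, so that $s_0=\theta_0$ and $s_{t+1}=\beta s_t+v_t$. Write the coordinates of $s_t$ in increasing order as $\ell,\ \ell+r,\ \ell+r+q$. We claim that they lie in $[0,1/(1-\beta)]$ and that
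$$r\ge\frac{\beta(1-\beta)}3,\qquad q\ge\frac{1-\beta}3,\qquad r+q\le1 .$$
This holds at $t=0$. If it holds at $t$, then
$$\langle s_t,z\rangle\ge\ell+\frac r2-\frac{\varepsilon}{1-\beta}>\ell .$$
Hence the unique minimizer $v_t$ is the basis vector of the smallest coordinate. The new coordinates, in increasing order, are $\beta(\ell+r)$, $\beta(\ell+r+q)$ and $\beta\ell+1$. They remain in $[0,1/(1-\beta)]$, and their successive differences satisfy
$$r'=\beta q,\qquad q'=1-\beta(r+q)\ge1-\beta,\qquad r'+q'=1-\beta r\le1.$$
This proves the claim.

At each step the smallest coordinate becomes the largest, so $\theta_1,\theta_2,\dots$ cycles through $e_1,e_2,e_3$. The gaps at these points are $1+\varepsilon$, $1$ and $1$. Therefore $\overline{\mathcal G}_T\to1+\varepsilon/3$.

Finally, fix $T$ at which the original bounds are violated. Each of the first $T$ linear problems has a unique optimal vertex, so small changes in $\gamma_0,\dots,\gamma_{T-1}$ leave these vertices unchanged. By continuity, the violations in Theorems 3.3 and 3.4 persist for strictly decreasing rates sufficiently close to $1$. ∎

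### D.2 Proof of Proposition 3.2

Let $k$ be the largest multiple of $4$ with $k(1-\beta)\le\frac12$. Then $k\ge4$ and $k>\frac1{4(1-\beta)}$. For $\gamma\in(0,1)$, put
$$c=1-\gamma,\qquad A=\frac{1-c^k}{1+c^k},\qquad x_t=(1+A)c^t-1\quad(0\le t\le k).$$
These numbers decrease strictly from $A$ to $-A$. Extend them by $x_{t+k}=-x_t$, so that
$$x_{t+1}=cx_t-(-1)^{\lfloor t/k\rfloor}\gamma .\tag{3}$$
With $\rho=\max_{0<t<k}|x_t|<A$ and $u_+=\max\{u,0\}$, take
$$\Omega=[-1,1]\times[0,1],\qquad f(x,y)=\tfrac12(|x|-\rho)_+^2+y\big(x+\tfrac A2\big),\qquad\theta_0=(A,0).$$
Each summand of $f$ has a $1$-Lipschitz gradient, so we may take $L=2$ and $D^2=5$.

We show by induction that $\theta_t=(x_t,0)$ for all $t$, provided $\gamma$ is small. Suppose this holds up to time $t$, and let $i=\lfloor t/k\rfloor$.

*First coordinate of $m_t$.* The first partial derivative at $(x_s,0)$ is $(-1)^j(A-\rho)$ if $s=jk$, and zero otherwise. The first coordinate of $m_t$ is therefore a positive multiple of $(-1)^i\sum_{j=0}^i(-\beta^k)^j$. It has sign $(-1)^i$.

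*Second coordinate of $m_t$.* This is a positive multiple of
$$S_t:=\sum_{s=0}^t\beta^{-s}\Big(\frac{x_s}A+\frac12\Big).$$
Periodicity gives $S_{t+2k}=S_{2k-1}+\beta^{-2k}S_t$, so it suffices to check positivity for $t<2k$. As $\gamma\to0$, we have $A/\gamma\to k/2$ and
$$\frac{x_s}A+\frac12\to\zeta_s:=\frac{2|s-k|}k-\frac12\qquad(0\le s<2k).$$
The $\zeta_s$ with $s\le k/2$ are positive and sum to $k/2+1$, and their weights $\beta^{-s}$ are at least $1$. The negative $\zeta_s$ are those with $|s-k|<k/4$. They sum to $-k/8$, and their weights are at most $\beta^{-5k/4}\le8/3$ by Bernoulli's inequality. Since $k/2>k/3$, all $2k$ limiting partial sums are positive. Thus, for sufficiently small $\gamma$, every $S_t$ is positive.

It follows that $v_t=(-(-1)^i,0)$, and (3) completes the induction.

Testing the gap at $(x_t,0)$ and $(x_t,1)$ gives $\mathcal G(\theta_t)\ge(-x_t-A/2)_+$. Averaging over a period, we obtain, as $\gamma\to0$,
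$$\liminf_T\overline{\mathcal G}_T\ge\frac A{2k}\Big(\frac k8+o(1)\Big)=(1+o(1))\frac{k\gamma}{32}.$$
Since $k/32>1/(128(1-\beta))$, the proposition follows. ∎

### D.3 Proof of Proposition 3.3

(i) Take $f(x)=x^2/2$ on $[-1,1]$, so that $\mathcal G(x)\ge|x|$. For each fixed choice of $v_0,\dots,v_{t-1}\in\{\pm1\}$, the momentum $m_t$ is an affine function of $\theta_0$ with positive slope. Hence, outside a countable set of starting points, every $m_t$ is nonzero and every $v_t$ is $\pm1$. For such a starting point,
$$\underline\gamma\le\gamma_t=|\theta_{t+1}-(1-\gamma_t)\theta_t|\le\mathcal G(\theta_{t+1})+\mathcal G(\theta_t).$$
Averaging over $t$ proves the claim.

(ii) Take $f(x)=x$ on $[0,1]$ and $\theta_0=1$. Then $v_t=0$ for all $t$, and $\mathcal G(\theta_t)=\theta_t=\prod_{s<t}(1-\gamma_s)$. This product decreases to a positive limit, because $\gamma_s<1$ and $\sum_{s\ge0}\gamma_s<\infty$. ∎
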